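# Limit Sets of the Learned Kernel in $l^p$-Norm Multiple Kernel Learning with Least Square Loss

Claude

*Autonomous unpublished manuscript*

Multiple kernel learning (MKL) returns a predictor and a vector of kernel weights. The predictor is known to converge even when the regression function lies outside the hypothesis space. In this paper, we determine what the weights do in that case, for every finite dictionary and every $1<p<\infty$. Their possible limit sets are exactly the nonempty compact connected subsets of one set, which is given by a joint essential numerical range of the dictionary. Hence either the weights tend to a limit that does not depend on the target, or they diverge for a generic target. Isotropic Matérn dictionaries are of the first kind and Gaussian dictionaries are of the second. We also bound the speed of the weights along the regularization path by the regularization error, with the best constant and with no dependence on the number of kernels.

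## 1. Introduction

### 1.1. Overview of the Problem

A standard way to choose a kernel from data is to optimize over mixtures $K_\theta=\sum_{j=1}^M\theta_jK_j$ of prescribed kernels [1, 2]. In $l^p$-norm MKL [3], the weight vector $\theta$ is constrained in $l^p$. The weights are often read as a statement about the data, a large $\theta_j$ meaning that $K_j$ suits the target.

Most of the theory concerns the predictor. Kloft and Blanchard [4] and Suzuki [5] obtained fast rates. Lv and Zhu [6] gave rates that need no assumption on the correlation between kernels and allow the target to lie outside the hypothesis space. They closed by asking whether the learned weights single out the right kernels. The consistency results that bear on the weights, such as [7, 8], assume that the target belongs to the hypothesis space.

This leaves a more basic question. *When the target is outside the hypothesis space, does the learned kernel converge, and if so, to what?* Error bounds do not decide this. The weights are determined by ratios of norms of the components of the predictor, and these norms are unbounded.

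### 1.2. Algorithm and Main Consequence

Let $X$ be a compact metric space and $\rho$ a distribution on $X\times[-T,T]$ whose marginal $\rho_X$ has full support. Write $f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of the first $m$ terms of an i.i.d. sequence from $\rho$.

Let $K_1,\dots,K_M$ be Mercer kernels and $\widetilde K=\sum_jK_j$. We denote the reproducing kernel Hilbert space (RKHS) of $\widetilde K$ by $\mathcal H$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We assume that $\dim\mathcal H=\infty$ and that $f_\rho$ is a nonzero element of the closure $\overline{\mathcal H}$ of $\mathcal H$ in $L^2_{\rho_X}$. Fix $1<p<\infty$ and put
$$p^*=\frac p{p-1},\qquad q=\frac{2p}{p+1},\qquad \Delta_p=\{\theta\in[0,\infty)^M:\|\theta\|_{l^p}=1\}.$$
The algorithm is
$$(\theta_{\mathbf z},f_{\mathbf z})=\arg\min_{\theta\in\Delta_p,\ f\in\mathcal H_{K_\theta}}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_{K_\theta}^2\Big\}.\tag{1.1}$$

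For $w\in\prod_j\mathcal H_{K_j}$, let $\|w\|_{2,q}=(\sum_j\|w_j\|_{K_j}^q)^{1/q}$. For $f\in\mathcal H$, let $\|f\|_{2,q}$ be the minimum of $\|w\|_{2,q}$ subject to $\sum_jw_j=f$, and let $w(f)$ be the unique minimizer. By Aronszajn's theorem on sums of kernels [9], $\|f\|\le\|f\|_{2,q}\le M^{1/(2p)}\|f\|$. The following fact is due to Micchelli and Pontil [2].

**Lemma 1.1.** *For $0\ne f\in\mathcal H$, we have $\min_{\theta\in\Delta_p}\|f\|_{K_\theta}=\|f\|_{2,q}$. The minimum is attained only at the vector $\Theta(f)$ given by*
$$\Theta_j(f)=\big(\|w_j(f)\|_{K_j}/\|f\|_{2,q}\big)^{2/(p+1)}.\tag{1.2}$$

Thus $f_{\mathbf z}$ minimizes the empirical error plus $\lambda\|f\|_{2,q}^2$, and $\theta_{\mathbf z}=\Theta(f_{\mathbf z})$. We leave $\theta_{\mathbf z}$ undefined if $f_{\mathbf z}=0$.

Call a choice of $\lambda$, possibly data dependent, *consistent* along a sample sequence if $f_{\mathbf z}\to f_\rho$ in $\rho_X$-measure. Convergence in $L^2_{\rho_X}$ suffices. So does convergence of the predictor truncated to $[-T,T]$, as in [6], when $|f_\rho|<T$ almost everywhere.

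We first state our results for the two most common dictionaries.

**Theorem 1.2.** *Let $X=[0,1]^d$ and $M\ge2$, and fix $\rho_X$.*

*(a) Let $K_j(x,x')=\exp(-\sigma_j|x-x'|^2)$ with $0<\sigma_1<\dots<\sigma_M$. Let $\Theta_{\rm all}$ be the closure of the set of all weight vectors that (1.1) can return, on any sample and with any $\lambda$. This set has nonempty interior in $\Delta_p$. There is a dense $G_\delta$ subset of $C^\infty(X)$ such that, if $f_\rho$ belongs to it and $\lambda=m^{-\tau}$ with $0<\tau<1$, then almost surely*
$$\|f_{\mathbf z}-f_\rho\|_\rho\to0,\quad\text{while the set of limit points of }\theta_{\mathbf z}\text{ is all of }\Theta_{\rm all}.$$
*For $M=2$, the limit points of $\theta_{\mathbf z,1}/\theta_{\mathbf z,2}$ form the interval $[0,(\sigma_2/\sigma_1)^{d/(2p-2)}]$.*

*(b) Let $K_j$ be the Matérn kernel with spectral density $C_j(\alpha_j^2+|\xi|^2)^{-s_j}$, where $C_j,\alpha_j>0$ and $s_j>d/2$, and let $s=\min_js_j$. For every $f_\rho\notin\mathcal H$ and every consistent choice of $\lambda$, the weights $\theta_{\mathbf z}$ converge to the same point $\theta^*\in\Delta_p$, given by*
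$$\theta_j^*\ \propto\ C_j^{1/(p-1)}\,\mathbf 1\{s_j=s\}.$$

Both parts follow from Theorem 4.1, which describes all limit sets for an arbitrary dictionary. The bound on the speed of the weights is Theorem 5.1.

## 2. Key Analysis of the Weights

Let $\iota_j:\mathcal H_{K_j}\to\mathcal H$ be the inclusion and $Q_j=\iota_j\iota_j^*$. These are positive operators on $\mathcal H$ with $Q_j\widetilde K_x=(K_j)_x$, so $\sum_jQ_j=I$. Put
$$Q_\theta=\sum_j\theta_jQ_j,\qquad a_j(v)=\langle Q_jv,v\rangle=\|Q_jv\|_{K_j}^2,\qquad \vartheta_j(c)=\big(c_j/\|c\|_{l^{p^*}}\big)^{1/(p-1)},$$
where $0\ne c\in[0,\infty)^M$. If $\|v\|=1$, then $a(v)$ lies in the simplex $\Delta_1$. The map $\vartheta$ is a homeomorphism from $\Delta_1$ onto $\Delta_p$.

*Definition 2.1.* Let $W_{\rm ess}$ be the set of all limits $\lim_ka(v_k)$, where $\|v_k\|=1$ and $v_k\to0$ weakly in $\mathcal H$. The set of *essential weights* is $\Theta_{\rm ess}=\vartheta(W_{\rm ess})$.

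Neither set depends on $\rho$. The set $W_{\rm ess}$ is the joint essential numerical range of $(Q_1,\dots,Q_M)$, which is nonempty, compact and convex (see Li and Poon [10]). Closedness follows by a diagonal argument. For convexity, take two sequences $u_k,v_k$ as in the definition, thin out the second so that $\langle Q_ju_k,v_k\rangle\to0$ for all $j$, and normalize $\sqrt t\,u_k+\sqrt{1-t}\,v_k$.

Let $\Phi(f)=\frac12\|f\|_{2,q}^2$. The exponent conjugate to $q$ is $2p^*$, so the norm dual to $\|\cdot\|_{2,q}$ on $\mathcal H$ is $\|v\|_*=\|a(v)\|_{l^{p^*}}^{1/2}$. The next lemma is the function space form of the dual formula for the weights in [3].

**Lemma 2.2.** *A vector $v\ne0$ belongs to the subdifferential $\partial\Phi(f)$ if and only if $f=Q_\theta v$ with $\theta=\vartheta(a(v))$. In that case,*
$$\Theta(f)=\theta,\qquad w_j(f)=\theta_jQ_jv,\qquad\|f\|_{2,q}=\|v\|_*.$$

*Proof.* Membership in $\partial\Phi(f)$ means $\langle f,v\rangle=\|f\|_{2,q}^2=\|v\|_*^2$. Put $w_j=\theta_jQ_jv$. Since $a_j(v)=\theta_j^{p-1}\|v\|_*^2$, we have $\|w_j\|_{K_j}^2=\theta_j^{p+1}\|v\|_*^2$, and therefore
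$$\sum_j\langle w_j,Q_jv\rangle_{K_j}=\|w\|_{2,q}^2=\|v\|_*^2.\tag{2.1}$$
By the equality cases of the Cauchy–Schwarz and Hölder inequalities, no other $w$ satisfies (2.1). If $v\in\partial\Phi(f)$, then $w(f)$ satisfies (2.1), so $w(f)=w$ and all the stated identities follow. Conversely, for $f=\sum_jw_j$, (2.1) gives $\|v\|_*^2=\langle f,v\rangle\le\|f\|_{2,q}\|v\|_*\le\|v\|_*^2$, so $v\in\partial\Phi(f)$. □

**Lemma 2.3.** *Let $\nu=(q-1)/2$. For $v\in\partial\Phi(f)$ and $v'\in\partial\Phi(f')$,*
$$\Phi(f')\ge\Phi(f)+\langle v,f'-f\rangle+\frac\nu2\|f'-f\|_{2,q}^2,\qquad\langle v'-v,f'-f\rangle\ge\nu\|f'-f\|_{2,q}^2.\tag{2.2}$$
*Moreover, if $f_k\neq0$ and $\|g_k-f_k\|=o(\|f_k\|)$, then $\Theta(g_k)-\Theta(f_k)\to0$.*

*Proof.* Ball, Carlen and Lieb [11] show that in $L^q$, $1<q\le2$,
$$\Big\|\frac{w+w'}2\Big\|^2+(q-1)\Big\|\frac{w-w'}2\Big\|^2\le\frac{\|w\|^2+\|w'\|^2}2.\tag{2.3}$$
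A Hilbert space embeds isometrically in $L^q$ by means of Gaussian variables, so (2.3) holds for the block norm. Applying it to $w(f)$ and $w(f')$ gives
$$\Phi(f)+\tfrac12\langle v,f'-f\rangle\le\Phi\Big(\frac{f+f'}2\Big)\le\frac{\Phi(f)+\Phi(f')}2-\frac{q-1}8\|f-f'\|_{2,q}^2.$$
This is the first inequality in (2.2), and the second follows by symmetry.

For the last claim, scale so that $\|f_k\|_{2,q}=1$. Then $\|w(g_k)\|_{2,q}\to1$ and $\|w(f_k)+w(g_k)\|_{2,q}\ge\|f_k+g_k\|_{2,q}\to2$. By (2.3), $w(g_k)-w(f_k)\to0$. Now use (1.2). □

*Definition 2.4.* For $g\in L^2_{\rho_X}$, let
$$R_\lambda g=\arg\min_{f\in\mathcal H}\big\{\|f-g\|_\rho^2+\lambda\|f\|_{2,q}^2\big\}.$$
For $g=f_\rho$, the minimal value is the *regularization error* $\mathcal A_q(\lambda)$, and we write $f_\lambda=R_\lambda f_\rho$, $N_\lambda=\|f_\lambda\|_{2,q}$ and $\theta_\lambda=\Theta(f_\lambda)$. For $0\neq g\in\overline{\mathcal H}$, the *limit set* $\Omega(g)$ is the set of limit points of $\Theta(R_\lambda g)$ as $\lambda\to0$.

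Optimality means that some $v\in\partial\Phi(R_\lambda g)$ satisfies
$$\lambda\langle v,u\rangle=\langle g-R_\lambda g,u\rangle_\rho\qquad\text{for all }u\in\mathcal H.\tag{2.4}$$
In particular, $R_\lambda g$ is neither $0$ nor $g$ when $0\ne g\in\overline{\mathcal H}$.

**Proposition 2.5.** *Let $g,g'\in\overline{\mathcal H}$ and $h\in\mathcal H$.*

*(i) $\|R_\lambda g'-R_\lambda g\|_{2,q}\le\|g'-g\|_\rho/(2\sqrt{\nu\lambda})$.*

*(ii) The number $t=\|R_\lambda(g+h)-R_\lambda g\|_{2,q}$ satisfies $\nu t^2\le(2\|R_\lambda g\|_{2,q}+t)\|h\|_{2,q}$.*

*(iii) $\|R_{\lambda'}g-R_\lambda g\|_{2,q}\le\nu^{-1}|1-\lambda/\lambda'|\,\|R_\lambda g\|_{2,q}$.*

*(iv) As $\lambda\to0$, $R_\lambda g\to g$ in $L^2_{\rho_X}$. If $g\notin\mathcal H$, then $\|R_\lambda g\|\to\infty$. If $g\in\mathcal H$, then $\|R_\lambda g\|_{2,q}\le\|g\|_{2,q}$ and $R_\lambda g\to g$ in $\mathcal H$.*

*Proof.* In (i)–(iii), let $f=R_\lambda g$, let $f'$ be the other minimizer, and take $v,v'$ from (2.4).

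For (i), we have $\lambda\langle v'-v,f'-f\rangle=\langle g'-g,f'-f\rangle_\rho-\|f'-f\|_\rho^2\le\frac14\|g'-g\|_\rho^2$.

For (ii), we have $\lambda\langle v'-v,f'-f-h\rangle=-\|f'-f-h\|_\rho^2\le0$. Hence $\langle v'-v,f'-f\rangle\le(\|f\|_{2,q}+\|f'\|_{2,q})\|h\|_{2,q}$.

For (iii), we have
$$\langle\lambda'v'-\lambda v,f'-f\rangle=-\|f'-f\|_\rho^2,\tag{2.5}$$
so $\lambda'\langle v'-v,f'-f\rangle\le(\lambda-\lambda')\langle v,f'-f\rangle$. In each case (2.2) completes the argument.

In (iv), convergence in $L^2_{\rho_X}$ holds because $g\in\overline{\mathcal H}$. The inclusion of $\mathcal H$ in $L^2_{\rho_X}$ is injective, so any weak limit point of $R_\lambda g$ in $\mathcal H$ equals $g$. This settles the case $g\notin\mathcal H$. If $g\in\mathcal H$, comparison with $f=g$ gives $\Phi(R_\lambda g)\le\Phi(g)$. Thus $R_\lambda g\to g$ weakly, and the first inequality in (2.2) makes the convergence strong. □

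The next result explains why $W_{\rm ess}$ appears.

**Proposition 2.6.** *If $0\ne f_k\in\mathcal H$ and $f_k/\|f_k\|\to0$ in $\rho_X$-measure, then every limit point of $\Theta(f_k)$ lies in $\Theta_{\rm ess}$.*

*Proof.* Take $v_k\in\partial\Phi(f_k)$ and rescale so that $\|v_k\|=1$. Then $\|f_k\|$ is bounded, so $f_k\to0$ in measure. Given a limit point $\theta$, pass to a subsequence with $\Theta(f_k)\to\theta$, $a(v_k)\to c$ and $v_k\to v$ weakly. By Lemma 2.2, $\theta=\vartheta(c)$, and $f_k\to Q_\theta v$ weakly, hence pointwise. Therefore $Q_\theta v=0$ and $\sum_j\theta_ja_j(v)=0$.

This gives $a_j(v)=0$ when $\theta_j>0$. When $\theta_j=0$, we have $c_j=0$, and $a_j(v)=0$ by weak lower semicontinuity. Hence $\|v\|^2=\sum_ja_j(v)=0$ and $c\in W_{\rm ess}$. □

## 3. Estimation on Sample Error

We now compare $\theta_{\mathbf z}$ with $\theta_\lambda$. Let $\kappa^2=\sup_x\widetilde K(x,x)$. Let $\Sigma=\mathbb E(\widetilde K_x\otimes\widetilde K_x)$, let $\Sigma_{\mathbf x}$ be its empirical version, and put $\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. We use two known inequalities, from [12, Lemma 2] and [13, Lemma 3.6].

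**Lemma 3.1.** *Each of the following holds with confidence $1-\delta$.*

*(i) For i.i.d. copies $\eta_i$ of a Hilbert space valued variable with $\|\eta\|\le L$,*
$$\Big\|\frac1m\sum_{i=1}^m\eta_i-\mathbb E\eta\Big\|\le\frac{2L\log(2/\delta)}m+\sqrt{\frac{2\,\mathbb E\|\eta\|^2\log(2/\delta)}m}.$$

*(ii) If $9\kappa^2m^{-1}\log(m/\delta)\le\lambda\le\|\Sigma\|$, then $\Sigma+\lambda\preceq2(\Sigma_{\mathbf x}+\lambda)$.*

*Assumption 3.2.* The parameters $\lambda=\lambda_m$ are deterministic, $\lambda_m\to0$, $\lambda_{m+1}/\lambda_m\to1$, and one of the following holds.

(A) $\mathcal N(\lambda_m)\log m=o(m\lambda_m)$.

(B) $\mathcal A_q(\lambda)\asymp\lambda^\beta$ as $\lambda\to0$ for some $0<\beta\le1$, and $\big(1+\lambda_m^{1-\beta}\mathcal N(\lambda_m)\big)\log m=o(m\lambda_m)$.

Condition (A) does not involve the target. Since $\mathcal N(\lambda)\le\kappa^2/\lambda$, it always holds for $\lambda_m=m^{-\tau}$ with $0<\tau<1/2$. Condition (B) allows us to come within a logarithmic factor of the usual balance $\mathcal N(\lambda)/m\asymp\lambda^\beta$, as long as $m\lambda_m/\log m\to\infty$.

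**Proposition 3.3.** *Under Assumption 3.2, almost surely,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2=O(\mathcal A_q(\lambda_m)),\qquad\theta_{\mathbf z}-\theta_{\lambda_m}\to0,$$
*and the set of limit points of $\theta_{\mathbf z}$ is $\Omega(f_\rho)$.*

*Proof.* Put $D=f_{\mathbf z}-f_\lambda$, $\zeta=(y-f_\lambda(x))\widetilde K_x$ and $\bar\zeta=\frac1m\sum_i\zeta_i-\mathbb E\zeta$. The two optimality conditions give subgradients $v_{\mathbf z}$ at $f_{\mathbf z}$ and $v_\lambda$ at $f_\lambda$ with $\lambda(v_{\mathbf z}-v_\lambda)+\Sigma_{\mathbf x}D=\bar\zeta$. By (2.2) and $\nu\le1$,
$$\nu\langle(\Sigma_{\mathbf x}+\lambda)D,D\rangle\le\langle\bar\zeta,D\rangle.$$
On the event in Lemma 3.1(ii), this yields $\|(\Sigma+\lambda)^{1/2}D\|\le(2/\nu)\|(\Sigma+\lambda)^{-1/2}\bar\zeta\|$.

Let $\eta=(\Sigma+\lambda)^{-1/2}\zeta$, and let $C$ denote constants independent of $m$. For small $\lambda$, $N_\lambda$ is bounded below, so $|y-f_\lambda(x)|\le CN_\lambda$. Also $\mathbb E[(y-f_\lambda(x))^2\mid x]\le T^2+(f_\rho-f_\lambda)^2(x)$. Hence
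$$\|\eta\|\le\frac{CN_\lambda}{\sqrt\lambda},\qquad\mathbb E\|\eta\|^2\le\min\Big\{CN_\lambda^2\,\mathcal N(\lambda),\ T^2\mathcal N(\lambda)+\frac{\kappa^2\mathcal A_q(\lambda)}\lambda\Big\}.\tag{3.1}$$
Both (A) and (B) imply $m\lambda_m/\log m\to\infty$. We apply Lemma 3.1 with $\delta=m^{-2}$ and the Borel–Cantelli lemma. Almost surely, for large $m$,
$$\frac{\|(\Sigma+\lambda)^{1/2}D\|}{\sqrt\lambda\,N_\lambda}\le C\Bigg(\frac{\log m}{m\lambda}+\sqrt{\frac{\mathbb E\|\eta\|^2}{N_\lambda^2}\cdot\frac{\log m}{m\lambda}}\Bigg).\tag{3.2}$$

Under (A), the right side tends to zero by the first variance bound in (3.1). Under (B), the inequality $\mathcal A_q(L\lambda)\le\mathcal A_q(\lambda)+(L-1)\lambda N_\lambda^2$ with a large constant $L$ gives $N_\lambda^2\ge\lambda^{\beta-1}/C$, and the second variance bound gives the same conclusion.

Thus $\|D\|_\rho^2=o(\lambda N_\lambda^2)=o(\mathcal A_q(\lambda))$ and $\|D\|=o(N_\lambda)$. The first two claims follow, using Lemma 2.3. Every small $\lambda$ lies between two consecutive terms of $(\lambda_m)$ with large index. The last claim therefore follows from Proposition 2.5(iii) and Lemma 2.3. □

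## 4. Total Description of the Limit Sets

A *continuum* is a nonempty compact connected set. A Fréchet space $E$, continuously embedded in $C(X)$, is *admissible* if it contains $\mathcal H$ as a dense subspace and every weakly null sequence in $\mathcal H$ tends to zero in $E$. By the Arzelà–Ascoli theorem, the closure of $\mathcal H$ in $C(X)$ is always admissible.

**Theorem 4.1.** *Fix the dictionary, the marginal $\rho_X$ and an admissible space $E$.*

*(i) If $f_\rho\in\mathcal H$, then $\Omega(f_\rho)=\{\Theta(f_\rho)\}$.*

*(ii) If $f_\rho\notin\mathcal H$, then $\Omega(f_\rho)$ is a continuum in $\Theta_{\rm ess}$, and $\Omega(f_\rho+h)=\Omega(f_\rho)$ for all $h\in\mathcal H$. For every consistent choice of $\lambda$, all limit points of $\theta_{\mathbf z}$ lie in $\Theta_{\rm ess}$.*

*(iii) Let $\Gamma\subseteq\Theta_{\rm ess}$ be any continuum, and let $\omega(\lambda)\to\infty$ as $\lambda\to0$. There is a target $f\in E\setminus\mathcal H$ with $\Omega(f)=\Gamma$ whose regularization error satisfies $\mathcal A_q(\lambda)\le\lambda\,\omega(\lambda)$ for all small $\lambda$.*

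*(iv) For all $f$ in a dense $G_\delta$ subset of $E$, we have $f\notin\mathcal H$ and $\Omega(f)=\Theta_{\rm ess}$.*

*Under Assumption 3.2, $\Omega(f_\rho)$ is almost surely the set of limit points of $\theta_{\mathbf z}$.*

The error bound in (iii) cannot be improved, since $\mathcal A_q(\lambda)=O(\lambda)$ keeps $N_\lambda$ bounded and so forces $f\in\mathcal H$. With $\omega(\lambda)=\log(1/\lambda)$, the targets in (iii) satisfy the hypothesis $\mathcal A_q(\lambda)\le C_\beta\lambda^\beta$ of [6] for every $\beta<1$.

*Proof.* Part (i) follows from Proposition 2.5(iv) and Lemma 2.3. The last sentence is Proposition 3.3.

(ii) The path $\lambda\mapsto\theta_\lambda$ is continuous, so $\Omega(f_\rho)$ is a decreasing intersection of continua, hence a continuum. Propositions 2.5(iv) and 2.6 place it in $\Theta_{\rm ess}$. Since $N_\lambda\to\infty$, Proposition 2.5(ii) gives $\|R_\lambda(f_\rho+h)-f_\lambda\|=o(N_\lambda)$, and Lemma 2.3 gives the invariance.

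Now let the choice of $\lambda$ be consistent. A bounded subsequence of $f_{\mathbf z}$ in $\mathcal H$ would have a weak limit point, equal to $f_\rho$ almost everywhere. So $\|f_{\mathbf z}\|\to\infty$, and Proposition 2.6 applies.

(iii) We use a gliding hump construction. We cannot control the weights of a single hump while $R_\lambda$ resolves it only in part. We therefore use many humps of bounded norm, so that each is negligible against the sum of the earlier ones.

*Step 1: a slowly varying sequence.* Let $\Gamma'\subseteq W_{\rm ess}$ be the continuum with $\vartheta(\Gamma')=\Gamma$. Any two of its points are joined by a finite chain in $\Gamma'$ with arbitrarily small steps. Visiting finer and finer nets, we obtain $b_0,b_1,\dots\in\Gamma'$ with $|b_{i+1}-b_i|\to0$ and with $\Gamma'$ as set of limit points.

Put $c^k=b_i$ for $2^i\le k<2^{i+1}$, and $\theta^k=\vartheta(c^k)$. For each $\epsilon>0$, we have $\max_{\epsilon n\le k\le n}|c^k-c^n|\to0$. Since $\vartheta$ is uniformly continuous on $\Delta_1$,
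$$\sum_{k\le n}\big(|c^k-c^n|+|\theta^k-\theta^n|^2\big)=o(n).\tag{4.1}$$

*Step 2: the target.* Let $d_E$ be a complete translation invariant metric on $E$, and put $\ell_0=1$. At stage $n$, choose a unit vector $v_n$ such that, with $h_n=Q_{\theta^n}v_n$,
$$|a(v_n)-c^n|\le4^{-n},\qquad|\langle v_n,Q_jv_k\rangle|\le4^{-n}\quad(k<n,\ j\le M),\tag{4.2}$$
$$d_E(h_n,0)\le2^{-n},\qquad\|h_n\|_\rho\le2^{-n}\sqrt{\ell_{n-1}}.\tag{4.3}$$
A sufficiently late term of a weakly null sequence defining $c^n$ has these properties. Put $F_n=\sum_{k\le n}h_k\in\mathcal H$. By Proposition 2.5(iv), we can then choose $0<\ell_n\le\ell_{n-1}/2$ such that
$$\|R_\lambda F_n-F_n\|\le1\quad\text{and}\quad\omega(\lambda)\ge(n+2)^2\qquad\text{for all }\lambda\le\ell_n.\tag{4.4}$$
Define $f=\sum_kh_k$. The series converges in $E$. By Lemma 1.1, $\|h_n\|_{2,q}^2\le\sum_j\theta_j^na_j(v_n)\le1$.

*Step 3: the weights of $F_n$.* Let $V_n=\sum_{k\le n}v_k$. By (4.1) and (4.2), $a(V_n)=nc^n+o(n)$. Hence $\tilde\theta^n:=\vartheta(a(V_n))=\theta^n+o(1)$. By Lemma 2.2, the function $G_n=Q_{\tilde\theta^n}V_n$ has $\Theta(G_n)=\tilde\theta^n$ and $\|G_n\|\asymp\sqrt n$.

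Since $\sum_jQ_j=I$, (4.2) also gives $\|\sum_kt_kv_k\|^2\le\sum_kt_k^2+O(1)$, uniformly over finite sequences with $|t_k|\le1$. Thus, by (4.1),
$$\|F_n-G_n\|\le\sum_{j=1}^M\Big\|\sum_{k\le n}(\theta_j^k-\tilde\theta_j^n)v_k\Big\|=o(\sqrt n).$$
We conclude from Lemma 2.3 that
$$\|F_n\|\asymp\sqrt n,\qquad\Theta(F_n)-\theta^n\to0.\tag{4.5}$$

*Step 4: the whole path.* Let $\ell_{n+1}\le\lambda\le\ell_n$. By (4.3), $\|f-F_{n+1}\|_\rho\le\sqrt\lambda$. Proposition 2.5(i), Proposition 2.5(ii) and (4.4), applied in this order, give
$$\begin{aligned}\|R_\lambda f-F_n\|&\le\|R_\lambda f-R_\lambda F_{n+1}\|+\|R_\lambda F_{n+1}-R_\lambda F_n\|+\|R_\lambda F_n-F_n\|\\&\le O(1)+O(n^{1/4})+1.\end{aligned}$$
By (4.5) and Lemma 2.3, $\Theta(R_\lambda f)-\theta^n\to0$ uniformly over these $\lambda$. Hence $\Omega(f)=\Gamma$. Also $\|R_\lambda f\|\to\infty$, so $f\notin\mathcal H$. Finally, using $F_{n+1}$ as a competitor,
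$$\mathcal A_q(\lambda)\le\lambda+\lambda(n+1)^2\le\lambda\,\omega(\lambda).$$

(iv) For $\theta\in\Theta_{\rm ess}$ and $k\in\mathbb N$, let $U(\theta,k)$ be the set of $f\in E$ such that
$$\|R_\lambda f\|_{2,q}>k\quad\text{and}\quad|\Theta(R_\lambda f)-\theta|<1/k\qquad\text{for some }\lambda<1/k.$$
This set is open by Proposition 2.5(i). By Proposition 2.5(iv), it contains every $g\in\mathcal H$ with $\|g\|_{2,q}>k$ and $|\Theta(g)-\theta|<1/k$.

Take weakly null unit vectors $v_l$ with $\vartheta(a(v_l))\to\theta$, and put $g_l=Q_{\vartheta(a(v_l))}v_l$. Then $g_l\to0$ in $E$, $\|g_l\|$ is bounded below, and $\Theta(g_l)\to\theta$. Choose $t_l\to\infty$ so slowly that $t_lg_l\to0$ in $E$. For any $h\in\mathcal H$, the functions $h+t_lg_l$ tend to $h$ in $E$, and by Lemma 2.3 they eventually lie in $U(\theta,k)$. So $U(\theta,k)$ is dense.

Intersect these sets over all $k$ and over a countable dense set of $\theta\in\Theta_{\rm ess}$. By Baire's theorem, the intersection is a dense $G_\delta$. For each of its elements, $\|R_\lambda f\|$ is unbounded and $\Omega(f)\supseteq\Theta_{\rm ess}$. Hence $f\notin\mathcal H$, and (ii) gives equality. □

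**Corollary 4.2.** *Every dictionary satisfies exactly one of the following.*

*(a) There is $c\in\Delta_1$ such that every $Q_j-c_jI$ is compact. Then $\theta_{\mathbf z}\to\vartheta(c)$ for every $f_\rho\notin\mathcal H$ and every consistent choice of $\lambda$.*

*(b) There is no such $c$. Then, for a dense $G_\delta$ set of targets in $E$, the path $\theta_\lambda$ has no limit, and under Assumption 3.2 the sequence $\theta_{\mathbf z}$ diverges almost surely.*

*Proof.* If all $Q_j-c_jI$ are compact, then $W_{\rm ess}=\{c\}$. Conversely, suppose that $W_{\rm ess}=\{c\}$. By Weyl's criterion, the essential spectrum of the self-adjoint operator $Q_j$ is $\{c_j\}$, so $Q_j-c_jI$ is compact. Now apply Theorem 4.1(ii) and (iv). □

We next compute $W_{\rm ess}$ for kernels $K_j(x,x')=\int e^{i\xi\cdot(x-x')}S_j(\xi)\,d\xi$. Put $S=\sum_jS_j$ and $\gamma(\xi)=(S_j(\xi)/S(\xi))_j\in\Delta_1$.

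**Proposition 4.3.** *Let $X\subset\mathbb R^d$ be compact with nonempty interior.*

*(a) For Gaussian kernels, $W_{\rm ess}$ is the closed convex hull of $\gamma(\mathbb R^d)$, and it contains $a(v)$ for every unit vector $v$.*

*(b) Let $S_j(\xi)=C_j(\alpha_j^2+\xi^\top A_j\xi)^{-s_j}$, with $A_j$ positive definite and the other parameters as in Theorem 1.2(b). Then $W_{\rm ess}$ is the convex hull of the points $\gamma_\infty(e)\in\Delta_1$, $|e|=1$, where*
$$\gamma_\infty(e)_j\ \propto\ C_j(e^\top A_je)^{-s}\,\mathbf 1\{s_j=s\}.$$

*Proof.* Let $\mathcal L$ be the real Hilbert space of $u\in L^2(S\,d\xi)$ with $u(-\xi)=\overline{u(\xi)}$. The map $\widetilde K_x\mapsto e^{i\xi\cdot x}$ extends to an isometry $U:\mathcal H\to\mathcal L$. On finite combinations of the $\widetilde K_x$, and hence on $\mathcal H$,
$$a(v)=\int\gamma(\xi)\,|Uv(\xi)|^2S(\xi)\,d\xi.\tag{4.6}$$

(a) By (4.6), $a(v)$ lies in the closed convex hull of $\gamma(\mathbb R^d)$ for every unit $v$. As in [14], the map $U$ is onto. Indeed, if $u$ is orthogonal to its range, then $x\mapsto\int e^{i\xi\cdot x}\bar uS\,d\xi$ is real analytic on $\mathbb R^d$ and vanishes on $X$, so $u=0$.

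The normalized indicators of $\{|\xi-\xi_0|<1/k\}\cup\{|\xi+\xi_0|<1/k\}$ are weakly null in $\mathcal L$. Their preimages show that $\gamma(\xi_0)\in W_{\rm ess}$ for every $\xi_0$. Since $W_{\rm ess}$ is closed and convex, (a) follows.

(b) Here $\gamma(te)\to\gamma_\infty(e)$ as $t\to\infty$, uniformly in $|e|=1$. The space $\mathcal H$ consists of the restrictions of functions in the Sobolev space $H^s(\mathbb R^d)$. It therefore contains $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, with norms locally bounded in $\xi$. By the reproducing property and density,
$$Uv(\xi)=\langle v,\cos(\xi\,\cdot)\rangle+i\langle v,\sin(\xi\,\cdot)\rangle.$$
For weakly null unit vectors $v_k$, dominated convergence shows that the probability densities $|Uv_k|^2S$ give vanishing mass to bounded sets. By (4.6), $W_{\rm ess}$ lies in the stated convex hull, which is compact.

Conversely, take a smooth real function $\chi\ne0$ supported in the interior of $X$, and let $v_k=\int\chi(x)\cos(k\,e\cdot x)\widetilde K_x\,dx$. Then $2Uv_k(\xi)=\hat\chi(\xi+ke)+\hat\chi(\xi-ke)$, where $\hat\chi(\xi)=\int\chi(x)e^{i\xi\cdot x}dx$. Thus $\|v_k\|^2\ge k^{-2s}/C$ for large $k$. Outside the balls $|\xi\pm ke|\le\sqrt k$, the integral of $|Uv_k|^2S$ decays faster than any power of $k$. Hence $v_k/\|v_k\|$ is weakly null and $a(v_k/\|v_k\|)\to\gamma_\infty(e)$. □

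In particular, a Matérn dictionary falls under Corollary 4.2(a) exactly when the matrices $A_j$ of its roughest kernels are proportional.

*Proof of Theorem 1.2.* Part (b) follows from Theorem 4.1(ii) and Proposition 4.3(b).

For (a), we have $S_j(\xi)=(4\pi\sigma_j)^{-d/2}e^{-|\xi|^2/(4\sigma_j)}$. These functions are linearly independent, so $W_{\rm ess}$ has nonempty interior in $\Delta_1$. For $M=2$, the ratio $S_1/S_2$ has range $(0,(\sigma_2/\sigma_1)^{d/2}]$, so $\theta_1/\theta_2$ ranges over the stated interval on $\Theta_{\rm ess}$.

The expansion
$$K_j(x,x')=e^{-\sigma_j|x|^2}e^{-\sigma_j|x'|^2}\sum_{l\ge0}\frac{(2\sigma_j\,x\cdot x')^l}{l!}$$
shows that $\mathcal H$ contains $e^{-\sigma_1|x|^2}P(x)$ for every polynomial $P$. So $\mathcal H$ is dense in $C^\infty(X)$. Its unit ball is bounded in every $C^k(X)$, so $C^\infty(X)$ is admissible.

Truncating the expansion at degree $k$ writes $\widetilde K$ as a kernel of rank $O(k^d)$ plus a positive semidefinite kernel bounded by $C^k/k!$. Taking $k=\lceil\log(1/\lambda)\rceil$ gives $\mathcal N(\lambda)=O(\log^d(1/\lambda))$. Thus (A) holds for every $0<\tau<1$.

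By Theorem 4.1(iv) and Proposition 3.3, for a dense $G_\delta$ set of targets the predictor converges almost surely and the limit set of $\theta_{\mathbf z}$ is $\Theta_{\rm ess}$. In particular, $\Theta_{\rm ess}\subseteq\Theta_{\rm all}$. Lemma 2.2 and Proposition 4.3(a) give the reverse inclusion. □

We now relate these results to earlier work.

Bach [7], for $p=1$, and Suzuki, Tomioka and Sugiyama [8], for the elastic net, prove consistency of the components and of their support. They assume that $f_\rho$ lies in the sum of the RKHSs, together with a source condition and an invertible joint correlation operator. Theorem 4.1(i) is the elementary counterpart for $p>1$. We know of no earlier description of the limit sets for $f_\rho\notin\mathcal H$.

Absence of correlation, as assumed in [4], does not restore convergence. If the spaces $\mathcal H_{K_j}$ are infinite dimensional and their sum is direct, the $Q_j$ are orthogonal projections of infinite rank. Then $\Theta_{\rm ess}=\Delta_p$, and every continuum of weights is a limit set.

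Lv and Zhu [6, Section 5] consider a kernel $K_o$ with eigenvalues $\mu_k$ together with its power $K_o^N$, $N\ge2$. Here $Q_2$ has eigenvalues $\mu_k^N/(\mu_k+\mu_k^N)\to0$. So for every $p$ and every target outside $\mathcal H$, the weight of $K_o^N$ tends to zero.

Their closing question asks whether a sparse target leads to approximately sparse weights on the same kernels. This fails without further assumptions. For the Gaussian dictionary, $Q_1$ is injective by (4.6), so $\mathcal H_{K_1}$ is dense in $\mathcal H$. Hence the limits $\Theta(f_\rho)$ with $f_\rho\in\mathcal H_{K_1}$ are dense in $\Theta_{\rm all}$, which contains $(0,\dots,0,1)$.

Two related facts are known for Gaussian processes. Chen, Mu, Li and Li [15] show that, in dimension at most three and under conditions on the smoothness indices, only a parameter of the roughest component of a Matérn mixture is identifiable. Their result concerns the law of a random field, whereas Theorem 1.2(b) gives the limit of an algorithm for every fixed target outside $\mathcal H$. Kirchner and Bolin [16] characterize asymptotically optimal kriging under a wrong covariance by proportionality up to a compact operator. For two kernels with the same RKHS, this is the condition in Corollary 4.2(a).

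## 5. Discussion on Regularization Error

By Theorem 4.1(iii), an upper bound on $\mathcal A_q$ weaker than $O(\lambda)$ does not restrict where the weights go within $\Theta_{\rm ess}$. It does restrict how fast they move. Put $\lambda=e^{-t}$ and
$$\psi(t)=\big(\theta_{\lambda,j}^{p/2}\big)_{j=1}^M,\qquad b(\lambda)=\frac{\lambda\,\mathcal A_q'(\lambda)}{\mathcal A_q(\lambda)}.$$
Then $\psi(t)$ is a unit vector in $\mathbb R^M$, and its length element is the Hellinger one for the probability vector $(\theta_{\lambda,j}^p)_j$. The number $b(\lambda)$ is a local version of the exponent $\beta$.

**Theorem 5.1.** *The function $\mathcal A_q$ is continuously differentiable, $0<b<1$, and $\psi$ is Lipschitz, with*
$$|\dot\psi(t)|^2\le\frac{p^2}{4(p^2-1)}\,\big(1-b(\lambda)\big)\qquad\text{for almost every }t.\tag{5.1}$$
*For every $p$ and every value of $b\in(0,1)$, this bound is best possible, already for $M=2$. Moreover, for $\lambda<1$,*
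$$\int_0^{\log(1/\lambda)}|\dot\psi|^2\,dt\le\frac{p^2}{4(p^2-1)}\log\frac{\mathcal A_q(\lambda)}{\lambda\,\mathcal A_q(1)}.\tag{5.2}$$

*Proof.* The function $\mathcal A_q$ is concave. The number $N_\lambda^2$ is a supergradient at $\lambda$, and it is locally Lipschitz by Proposition 2.5(iii). Hence $\mathcal A_q'=N_\lambda^2$. Write $N=N_\lambda>0$ and $r=\|f_\rho-f_\lambda\|_\rho>0$. Then $\mathcal A_q=r^2+\lambda N^2$ and $b=\lambda N^2/\mathcal A_q\in(0,1)$.

Let tildes refer to a second parameter $\tilde\lambda$, and take $v,\tilde v$ from (2.4). Put $u_j=\psi_j^{2/q}$, so that $\sum_ju_j^q=1$. By Lemma 2.2, $\|w_j(f_\lambda)\|_{K_j}=Nu_j$ and $\|Q_jv\|_{K_j}=Nu_j^{q-1}$. Therefore
$$D:=1-\frac{\langle v,f_{\tilde\lambda}\rangle}{N\tilde N}\ge1-\sum_ju_j^{q-1}\tilde u_j\ge0.$$
Define $\tilde D$ symmetrically. Then
$$D+\tilde D\ge\sum_j(u_j^{q-1}-\tilde u_j^{q-1})(u_j-\tilde u_j)\ge\frac{4(q-1)}{q^2}|\psi-\tilde\psi|^2=(1-p^{-2})|\psi-\tilde\psi|^2.$$
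The middle step is the scalar Stroock–Varopoulos inequality, obtained by applying the Cauchy–Schwarz inequality to $\int_{\tilde u_j}^{u_j}x^{q/2-1}dx$. Expanding (2.5) gives
$$(\lambda N-\tilde\lambda\tilde N)(N-\tilde N)+N\tilde N(\lambda D+\tilde\lambda\tilde D)=-\|f_\lambda-f_{\tilde\lambda}\|_\rho^2\le-(r-\tilde r)^2.$$
Consequently,
$$(1-p^{-2})\min(\lambda,\tilde\lambda)\,N\tilde N\,|\psi-\tilde\psi|^2\le(\lambda N-\tilde\lambda\tilde N)(\tilde N-N)-(r-\tilde r)^2.\tag{5.3}$$
In particular, $\psi$ is locally Lipschitz.

At a point where $\psi$ and $N$ are differentiable in $t$, put $n=\dot N/N$. Differentiating $r^2=\mathcal A_q-\lambda N^2$ gives $r\dot r=-\lambda N^2n$, so $\dot r^2=\lambda N^2n^2b/(1-b)$. Divide (5.3) by $\lambda N^2(t-\tilde t)^2$ and let $\tilde t\to t$:
$$(1-p^{-2})|\dot\psi|^2\le n(1-n)-\frac{n^2b}{1-b}=n-\frac{n^2}{1-b}\le\frac{1-b}4.$$
This is (5.1). Since $\frac d{dt}\log(\mathcal A_q/\lambda)=1-b$, (5.2) follows.

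For sharpness, let $X$ have two points, and let $K_j=\varphi_j\otimes\varphi_j$ with $\varphi_1,\varphi_2$ linearly independent. (To have $\dim\mathcal H=\infty$, adjoin a separate component on which $f_\rho=0$ and use block diagonal kernels.) Use the coordinates $\zeta=(\zeta_0,\zeta_1)$ given by
$$f=2^{-1/q}\big((\zeta_0+\zeta_1)\varphi_1+(\zeta_0-\zeta_1)\varphi_2\big).$$
At $e=(1,0)$, the function $\Phi$ has gradient $e$ and Hessian $H=\operatorname{diag}(1,q-1)$. For any positive definite $G$, we can choose $\varphi_1,\varphi_2$ and $f_\rho$ so that
$$\|f-f_\rho\|_\rho^2=(\zeta-e-Ge)^\top G^{-1}(\zeta-e-Ge).$$
At $\lambda=1$ the minimizer is $e$, and $b=1/(1+G_{00})$. The path is smooth near this point, and there
$$\dot\zeta=(G^{-1}+H)^{-1}e,\qquad|\dot\psi|=\frac q2|\dot\zeta_1|.$$
Given $b$, put $c_0^2=(1-b)/b$ and $c_1^2=1/((q-1)b)$, and take $G=cc^\top+\operatorname{diag}(0,\epsilon)$. As $\epsilon\to0$, we get $\dot\zeta\to c_0c/(1+c^\top Hc)=bc_0c/2$. Hence
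$$|\dot\psi|^2\to\frac{q^2(1-b)}{16(q-1)}=\frac{p^2(1-b)}{4(p^2-1)}.\qquad\square$$

The proof of (5.1) also applies to the path of $\theta_{\mathbf z}$ on a fixed sample, with the minimal value of (1.1) in place of $\mathcal A_q$. Regularization paths for $p=1$ were studied in [17], and for the Lasso they can have exponentially many segments [18]. For $p>1$, the bound (5.1) depends neither on $M$ nor on $m$.

If $\mathcal A_q(\lambda)\le C_\beta\lambda^\beta$, then (5.2) and the Cauchy–Schwarz inequality bound the length of $\psi$ between the parameters $1$ and $\lambda$ by
$$\Bigg(\frac p2\sqrt{\frac{1-\beta}{p^2-1}}+o(1)\Bigg)\log\frac1\lambda.\tag{5.4}$$
The following explicit example shows that the order $\log(1/\lambda)$ is attained for every $\beta<1$.

*Example 5.2.* Let $X=\mathbb R/\mathbb Z$ with Lebesgue measure, let $0<\beta<1$, and let $B\ge2$ be an integer. Let $I_1$ and $I_2$ be the even and the odd nonnegative integers. We split a Sobolev kernel into alternating frequency bands and take a Weierstrass function as the target:
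$$K_j(x,x')=\sum_{k\in I_j}\ \sum_{B^k\le l<B^{k+1}}\frac{2\cos2\pi l(x-x')}{l^2},\qquad f_\rho(x)=\sqrt2\sum_{k\ge0}B^{-\beta k}\cos(2\pi B^kx).$$
With $\mu_k=B^{-2k}$, we have $\mathcal A_q(\lambda)\asymp\sum_k\mu_k^\beta\lambda/(\lambda+\mu_k)\asymp\lambda^\beta$ and $\mathcal N(\lambda)\asymp\lambda^{-1/2}$. The function $f_\lambda$ is the ridge solution for the kernel $K_{\theta_\lambda}$. So (2.4) and Lemma 2.2 give
$$\theta_{\lambda,j}^{p-1}N_\lambda^2=a_j(v)=\sum_{k\in I_j}\frac{\mu_k^{1+\beta}}{(\theta_{\lambda,j}\mu_k+\lambda)^2}.$$

Take $\lambda=\mu_n$ with $n$ even. The term $k=n$ gives $N_\lambda^2\ge\lambda^{\beta-1}/4$, while
$$\theta_{\lambda,2}^{p+1}N_\lambda^2\le\sum_{k<n}\mu_k^{\beta-1}+\lambda^{-2}\sum_{k>n}\mu_k^{1+\beta}\le\frac{2\lambda^{\beta-1}}{B^{2-2\beta}-1}.$$
Hence $\theta_{\lambda,2}^{p+1}\le8/(B^{2-2\beta}-1)$. For odd $n$, the same bound holds for $\theta_{\lambda,1}$. For large $B$, the weights therefore pass between small neighborhoods of $(1,0)$ and $(0,1)$ each time $\lambda$ goes from $\mu_n$ to $\mu_{n+1}$.

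If $\beta>1/2$, then $\lambda_m=(m^{-1}\log^2m)^{2/(2\beta+1)}$ satisfies (B). By Proposition 3.3, almost surely
$$\|f_{\mathbf z}-f_\rho\|_\rho^2=O\big((m^{-1}\log^2m)^{2\beta/(2\beta+1)}\big).$$
Up to the logarithm, this is the optimal rate for smoothness $\beta$. Meanwhile the learned kernel alternates forever between nearly $K_1$ and nearly $K_2$.

## 6. Further Study

Three questions remain open. First, our proofs use $p>1$. For $p=1$, the vector $a(v)$ no longer determines the weights, and the limit sets need a different description.

Second, confinement to $\Theta_{\rm ess}$ holds for every consistent choice of $\lambda$, but we have proved divergence of $\theta_{\mathbf z}$ only under Assumption 3.2. For smaller parameters the noise may dominate $\|f_{\mathbf z}\|$ and select a point of $\Theta_{\rm ess}$ by itself. We do not know what happens under cross validation.

Third, the pointwise bound (5.1) is sharp and the order in (5.4) is attained, but we have not determined the best constant in (5.4).
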